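# Exact Conversion of Long Tensor Trains to Canonical Polyadic Form: A Cube-Root Law for the Number of Core Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Canonical Polyadic decomposition (CPD) of a higher-order tensor can be recovered from its Tensor Train (TT) cores. For order $N$, mode size $I$ and rank $R$, the conversion schemes of Phan et al. spend $IR$ products of a slice with a vector at every core. We determine how far this count can be reduced. For generic real factor matrices, exact arithmetic and $N\ge 2\lceil\log_2R\rceil+6$, the optimal number of products, in the worst case over TT representations, is
$$\Theta\big(NI+\sqrt{NIR}+NI^{2/3}R^{1/3}\big).$$
Thus, when $R\ge I$ and $N\ge(R/I)^{1/3}$, an optimal method uses $\Theta((R/I)^{1/3})$ products per slice rather than $R$. The lower bound holds for adaptive randomized algorithms with unlimited computation, on Gaussian factor matrices in a random orthogonal gauge. It is attained, up to an additive $O(R)$, by an algorithm which needs one eigenvalue decomposition and polynomially many arithmetic operations. In contrast, exact evaluation of the CPD gradient on Gaussian-perturbed cores needs $R$ products at every core away from the ends of the train.

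## I. Introduction

The CPD of a tensor of order $N$ has few parameters, but algorithms which work on the full array have a cost exponential in $N$. Phan, Cichocki, Oseledets, Ahmadi Asl, Calvi and Mandic [1] avoid this cost by first compressing the tensor to the TT format [2] and then recovering the factor matrices from the cores. Their method is aimed in particular at tensors whose rank $R$ exceeds the mode size $I$. A related approach was developed by Zniyed, Boyer, de Almeida and Favier [3].

The conversion is nontrivial because TT cores are determined only up to a change of basis, or gauge, at each bond. Algorithm 2 of [1] removes the gauge by decomposing every core. Algorithm 3 of [1] decomposes one core and carries a basis of $R$ vectors along the train. Either way, each of the $I$ slices of a core is in effect applied to $R$ vectors. The same is true of the iterative fit in [1], whose cost is $O(NIR^3)$ per sweep.

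It is natural to ask how many of these matrix-vector products are needed. They account for the $O(NIR^3)$ cost, and they are the natural form of access when cores are kept implicit, as for Hadamard products of trains [4]. Matrix-vector complexity has been studied extensively for a single structured matrix [5], [6]. In particular, Amsel et al. [6] show that, with products from both sides, a linear family with $d$ parameters can be learned approximately from about $\sqrt d$ products. For a train, the analogous count would be $\sqrt{NIR}$. We know of no earlier lower bound for the conversion, and of no conversion which uses $o(R)$ products per core.

This paper shows that, for long trains, the answer is neither $NIR$ nor $\sqrt{NIR}$. The reason can be seen on a window of $L$ consecutive cores, which holds about $LIR$ unknowns. A vector which crosses an end of the window carries $R$ numbers. Inside the window, the gauge hides everything except inner products. With $p$ products per core, this suggests
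$$LIR\lesssim pR+(Lp)^2 .$$
Taking $L$ to be a large multiple of $p/I$ gives $p\gtrsim I^{2/3}R^{1/3}$. We prove this inequality and give an algorithm which meets it.

The contributions, all for exact real arithmetic, are the following.

- For generic factor matrices and $N\ge2\lceil\log_2R\rceil+6$, every TT representation can be converted with $O(NI+\sqrt{NIR}+NI^{2/3}R^{1/3})$ products (Theorem 1).
- For Gaussian factor matrices in a random orthogonal gauge, an algorithm which uses fewer than a fixed fraction of this number succeeds with probability zero (Theorem 2).
- In the setting of Theorem 1, with TT-ranks at most $R$ and $R\ge I$, classical arithmetic cost falls from $O(NIR^3)$ to $O(R^3+NI^{1/2}R^{5/2})$, plus one eigenvalue decomposition (Proposition 1).
- For fixed $I$, long trains and Gaussian-perturbed cores, the gradient computation of [1] uses an optimal number of products, up to a constant factor (Proposition 2).

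## II. Preliminaries

All tensors are real, of order $N\ge2$ and size $I\times\cdots\times I$. We assume $I\ge2$ and $R\ge2$, and write
$$J=I-1,\qquad h=\lceil\log_2R\rceil,\qquad B=NJ+\sqrt{NJR}+N(J^2R)^{1/3}.$$
Note that $R\le2^h<2R$. "Generic" means outside a set of Lebesgue measure zero.

**Definition 1 (Normalized K-tensor).** The Kruskal tensor $\mathcal Y=[\![\mathbf A^{(1)},\dots,\mathbf A^{(N)}]\!]$, with $\mathbf A^{(n)}\in\mathbb R^{I\times R}$, has entries $\sum_r\prod_n\mathbf A^{(n)}(i_n,r)$. When the first rows contain no zeros, we put
$$\lambda_r=\prod_n\mathbf A^{(n)}(1,r),\qquad \mathbf Z^{(n)}(i,r)=\frac{\mathbf A^{(n)}(i,r)}{\mathbf A^{(n)}(1,r)},$$
so that
$$\mathcal Y(i_1,\dots,i_N)=\sum_{r=1}^R\lambda_r\prod_{n=1}^N\mathbf Z^{(n)}(i_n,r).\tag{1}$$
The first row of $\mathbf Z^{(n)}$ consists of ones. Its second row is denoted by $\mathbf z_n$.

**Definition 2 (TT representation).** A TT representation of $\mathcal Y$ consists of slices $\mathbf G_n(i)\in\mathbb R^{R_{n-1}\times R_n}$, with $R_0=R_N=1$, such that
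$$\mathcal Y(i_1,\dots,i_N)=\mathbf G_1(i_1)\cdots\mathbf G_N(i_N).$$
Bond $n$ joins cores $n$ and $n+1$.

**Definition 3 (Contraction).** For $\mathbf x\in\mathbb R^I$, let $\mathbf G_n[\mathbf x]=\sum_ix_i\mathbf G_n(i)$. A contraction with core $n$ returns either $\mathbf G_n[\mathbf x]\mathbf y$ or $\mathbf G_n[\mathbf x]^T\mathbf y$, for chosen vectors $\mathbf x$ and $\mathbf y$.

An algorithm knows $N$, $I$, $R$ and the TT-ranks, and accesses the cores only through contractions. Its choices may be arbitrary Borel functions of a random seed and the earlier answers. Our upper bounds use single slices only, whereas the lower bounds allow every $\mathbf x$.

**Definition 4 (Exact conversion).** An algorithm succeeds if it stops and returns $\boldsymbol\lambda,\mathbf Z^{(1)},\dots,\mathbf Z^{(N)}$, up to a common permutation of the $R$ components.

For $N\ge2h+1$, a generic rank-$R$ CPD is unique [7]. Success is then the same as returning any decomposition with $R$ terms.

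## III. Conversion with Few Contractions

The algorithm first decomposes a small subtensor and then obtains all other factors from linear systems. This division is familiar from tensor completion [8]. The saving here comes from the way contractions are shared: cores whose factors are already known are used to measure vectors which arrive from unknown cores.

### A. Branching and calibration

We first compute, with $2N$ contractions, the reference vectors
$$\mathbf u_n^T=\mathbf G_1(1)\cdots\mathbf G_n(1),\qquad \mathbf v_n=\mathbf G_n(1)\cdots\mathbf G_N(1),$$
and set $\mathbf u_0=\mathbf v_{N+1}=1$.

To *branch* a vector through $s$ consecutive cores is to form all $2^s$ products in which each core contributes slice 1 or slice 2. When partial products are shared, this takes $2+4+\dots+2^s<2^{s+1}$ contractions.

**Lemma 1.** For generic factor matrices and any $h$ distinct modes $n_1,\dots,n_h$, the $2^h\times R$ matrix with entries
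$$\prod_{j=1}^h\mathbf Z^{(n_j)}(\alpha_j,r),\qquad \boldsymbol\alpha\in\{1,2\}^h,$$
has rank $R$.

*Proof.* The choice $\mathbf z_{n_j}(r)=r^{2^{j-1}}$ gives a Vandermonde matrix with nodes $1,\dots,R$ and exponents $0,\dots,2^h-1$. Hence some maximal minor is a nonzero polynomial. ∎

We also use the following theorem of Bocci and Chiantini [9, Theorem 1.1]. If $k\ge6$ and $R\le2^{k-1}/k$, then a general complex rank-$R$ tensor of order $k$ and size $2\times\cdots\times2$ has a unique decomposition with $R$ terms. The exceptional factors lie in a proper algebraic subset, so the conclusion also holds for generic real factors.

**Lemma 2 (Calibration).** Let $N\ge2h+6$ and let the factor matrices be generic. Given the reference vectors, one can find $\boldsymbol\lambda,\mathbf z_1,\dots,\mathbf z_h$, up to a common permutation,

(a) with $O(\sqrt{NR})$ contractions; or

(b) with $O(R)$ contractions, one $R\times R$ eigenvalue decomposition and polynomially many arithmetic operations. The number of operations is $O(R^3)$ if the TT-ranks are at most $R$.

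*Proof.* For $k\le N$, branch $\mathbf u_0$ through cores $1,\dots,\lfloor k/2\rfloor$, and branch $\mathbf v_{k+1}$ through cores $k,k-1,\dots,\lfloor k/2\rfloor+1$. This takes $O(2^{k/2})$ contractions. The inner products between the two families are the entries of $\mathcal Y$ with $i_n\in\{1,2\}$ for $n\le k$ and $i_n=1$ for $n>k$. By (1), they form the tensor
$$\sum_r\lambda_r\begin{bmatrix}1\\ \mathbf z_1(r)\end{bmatrix}\circ\cdots\circ\begin{bmatrix}1\\ \mathbf z_k(r)\end{bmatrix}.\tag{2}$$

(a) Take the least $k\ge6$ with $2^{k-1}\ge kR$. Then $h<k\le2h+6\le N$, and minimality gives $2^k\le6kR$. The number of contractions is therefore $O(\sqrt{NR})$. By [9], the tensor (2) determines its factors, which can be found by solving a polynomial system.

(b) Take $k=2h+1$ and apply the classical pencil method [7], [10]. The two slices of (2) along mode $h+1$ are
$$\mathbf Y_1=\mathbf P\operatorname{diag}(\boldsymbol\lambda)\mathbf W^T,\qquad \mathbf Y_2=\mathbf P\operatorname{diag}(\boldsymbol\lambda)\operatorname{diag}(\mathbf z_{h+1})\mathbf W^T.$$
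Here $\mathbf P$ and $\mathbf W$ are the matrices of Lemma 1 for modes $1,\dots,h$ and $h+2,\dots,2h+1$.

Choose a nonsingular $R\times R$ submatrix $\hat{\mathbf Y}_1$ of $\mathbf Y_1$. Let $\hat{\mathbf Y}_2$ and $\hat{\mathbf W}$ be the corresponding submatrices of $\mathbf Y_2$ and $\mathbf W$. Then
$$\hat{\mathbf Y}_1^{-1}\hat{\mathbf Y}_2=\hat{\mathbf W}^{-T}\operatorname{diag}(\mathbf z_{h+1})\hat{\mathbf W}^T,$$
and the eigenvalues are generically distinct. Multiplying the chosen columns of $\mathbf Y_1$ by the eigenvectors gives the columns of $\mathbf P$ up to scale. The first row of $\mathbf P$ consists of ones, which fixes the scale, and $\mathbf z_1,\dots,\mathbf z_h$ are among its rows. Finally, $\boldsymbol\lambda$ is obtained from the first column of $\mathbf Y_1$, which equals $\mathbf P\boldsymbol\lambda$. All matrices have $O(R)$ rows and columns when the TT-ranks are at most $R$. ∎

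### B. Recovery of a group of factor matrices

**Lemma 3 (One phase).** Let $h\le m<m+\ell\le N$, and let the factor matrices be generic. Suppose that the reference vectors, $\boldsymbol\lambda$ and $\mathbf z_{m-h+1},\dots,\mathbf z_m$ are known. Then $\mathbf Z^{(m+1)},\dots,\mathbf Z^{(m+\ell)}$ can be found, in the same column order, with at most
$$J\ell^2+9\sqrt{J\ell R}$$
contractions and one $2^h\times R$ linear system with $J\ell$ right-hand sides.

*Proof.* For $m<n\le m+\ell$ and $2\le i\le I$, compute
$$\mathbf w_{n,i}=\mathbf G_{m+1}(1)\cdots\mathbf G_{n-1}(1)\,\mathbf G_n(i)\,\mathbf v_{n+1}.$$
There are $F=J\ell$ such vectors, and each takes at most $\ell$ contractions.

Let $c$ be the largest nonnegative integer with $F4^c\le2^h$, or $c=0$ if there is none. Branch every $\mathbf w_{n,i}$ through the $c$ cores $m,m-1,\dots,m-c+1$. Branch the single vector $\mathbf u_{m-h}$ through the $h-c$ cores $m-h+1,\dots,m-c$.

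The first branching is free if $c=0$. Otherwise it takes fewer than $2F2^c\le2\sqrt{F2^h}$ contractions. Since $F4^{c+1}>2^h$, the second takes fewer than $2^{h-c+1}<4\sqrt{F2^h}$. The total is below $6\sqrt{2FR}<9\sqrt{FR}$.

The two families meet at bond $m-c$. For every $(n,i)$ and every $\boldsymbol\alpha\in\{1,2\}^h$, their inner products give
$$y_{n,i}(\boldsymbol\alpha)=\mathbf u_{m-h}^T\,\mathbf G_{m-h+1}(\alpha_1)\cdots\mathbf G_m(\alpha_h)\,\mathbf w_{n,i}.$$
This is an entry of $\mathcal Y$, so by (1),
$$y_{n,i}(\boldsymbol\alpha)=\sum_r\mathbf M(\boldsymbol\alpha,r)\,\mathbf Z^{(n)}(i,r),\qquad \mathbf M(\boldsymbol\alpha,r)=\lambda_r\prod_{j=1}^h\mathbf Z^{(m-h+j)}(\alpha_j,r).\tag{3}$$
The matrix $\mathbf M$ is known, and it has rank $R$ by Lemma 1. Hence (3) determines row $i$ of $\mathbf Z^{(n)}$. ∎

**Remark 1.** The proof never determines the gauge at any bond. The $FR$ unknowns are read from inner products between two families of only $O(\sqrt{FR})$ vectors, provided $F\le R$.

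### C. The complete algorithm

> **Algorithm 1: Conversion in phases**
>
> **Input:** contraction access to a TT representation of $\mathcal Y$, the rank $R$, and a phase length $L\le N$
>
> **Output:** $\boldsymbol\lambda,\mathbf Z^{(1)},\dots,\mathbf Z^{(N)}$
>
> 1. Compute the reference vectors.
> 2. Find $\boldsymbol\lambda,\mathbf z_1,\dots,\mathbf z_h$ by Lemma 2.
> 3. For $m=h,h+L,h+2L,\dots$ with $m<N$, apply Lemma 3 with $\ell=\min\{L,N-m\}$.
> 4. Apply Lemma 3 to the reversed train to find $\mathbf Z^{(h)},\dots,\mathbf Z^{(1)}$, in groups of at most $L$.

**Theorem 1 (Upper bound).** Let $N\ge2h+6$ and $L=\min\{N,\lceil(R/J)^{1/3}\rceil\}$. For generic factor matrices, Algorithm 1 succeeds on every TT representation of $\mathcal Y$.

With calibration (a), it uses $O(B)$ contractions. With calibration (b), it uses $O(R+B)$ contractions, one $R\times R$ eigenvalue decomposition, and a number of arithmetic operations polynomial in $N$, $I$, $R$ and the TT-ranks.

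*Proof.* Each phase of Step 3 uses $h$ preceding modes which are already known. Step 4 starts from modes $h+1,\dots,2h$, which are known after Step 3. Only entries of $\mathcal Y$ enter the equations, so the choice of TT representation is irrelevant.

There are at most $N/L+2\le3N/L$ phases. By Lemma 3, they use at most
$$3N\big(JL+9\sqrt{JR/L}\big)$$
contractions. We have $JL\le J+(J^2R)^{1/3}$. If $L=N$, then $N\sqrt{JR/L}=\sqrt{NJR}$. Otherwise $L\ge(R/J)^{1/3}$, and $\sqrt{JR/L}\le(J^2R)^{1/3}$. The phases thus use $O(B)$ contractions. Adding Steps 1 and 2 completes the proof. ∎

## IV. A Matching Lower Bound

### A. The hard instances

Let the entries of all $\mathbf A^{(n)}$ be independent standard Gaussians. For $1<n<N$, put $\mathbf D_n(i)=\operatorname{diag}(\mathbf A^{(n)}(i,:))$. Let $\mathbf D_1(i)$ be the row $\mathbf A^{(1)}(i,:)$, and let $\mathbf D_N(i)$ be the column $\mathbf A^{(N)}(i,:)^T$. These slices form the diagonal TT representation of $\mathcal Y$ [1, Lemma 1].

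**Definition 5 (Random train).** Let $\mathbf O_1,\dots,\mathbf O_{N-1}$ be independent Haar-distributed $R\times R$ orthogonal matrices, independent of the factors, and let $\mathbf O_0=\mathbf O_N=1$. The random train has slices
$$\mathbf G_n(i)=\mathbf O_{n-1}\,\mathbf D_n(i)\,\mathbf O_n^T.\tag{4}$$

This is a representation of $\mathcal Y$ of TT-rank $(R,\dots,R)$, which is the setting of [1, Lemma 3]. Its gauge matrices are perfectly conditioned.

**Theorem 2 (Lower bound).** Run any algorithm on the random train. With probability one, either it fails or its number $q$ of contractions satisfies
$$q\ \ge\ \max\Big\{NJ,\ \tfrac12\sqrt{NJR},\ \tfrac1{17}N(J^2R)^{1/3}\Big\}\ \ge\ \frac B{20}.$$

The proof uses two lemmas, which are proved in the Appendix. The first is a dimension count which tolerates adaptivity.

**Lemma 4 (Polynomial measurements).** Let $\boldsymbol\theta\in\mathbb R^d$ have a density. A procedure evaluates at most $d-1$ real polynomials at $\boldsymbol\theta$ and then outputs a list of at most $C$ points, where $C$ is fixed. The polynomials and the list are Borel functions of the earlier values and of a seed independent of $\boldsymbol\theta$. Then the list contains $\boldsymbol\theta$ with probability zero.

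The second lemma is the standard deferred sampling of a Haar matrix. It appears as a simulation method in [11], and a hidden Haar matrix is used for matrix-vector lower bounds in [12].

**Lemma 5 (Deferred sampling).** Let a Haar orthogonal matrix $\mathbf O$ be accessed only through requests for $\mathbf O\mathbf s$ or $\mathbf O^T\mathbf y$. Each request may depend on the earlier answers and on randomness independent of $\mathbf O$. Then the following rule produces answers with the correct joint law.

Keep orthonormal lists $\mathbf e_1,\dots,\mathbf e_k$ and $\mathbf f_1,\dots,\mathbf f_k$, initially empty.

- For $\mathbf O\mathbf s$, put $c_j=\langle\mathbf s,\mathbf e_j\rangle$ and $\nu=\|\mathbf s-\sum_jc_j\mathbf e_j\|$. If $\nu=0$, return $\sum_jc_j\mathbf f_j$. Otherwise append $\mathbf e_{k+1}=(\mathbf s-\sum_jc_j\mathbf e_j)/\nu$ and a uniformly random unit vector $\mathbf f_{k+1}$ orthogonal to $\mathbf f_1,\dots,\mathbf f_k$, and return $\sum_jc_j\mathbf f_j+\nu\mathbf f_{k+1}$.
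- For $\mathbf O^T\mathbf y$, do the same with the two lists exchanged.

The same holds for several independent matrices with interleaved requests.

### B. The information available from a window of cores

Let $q_n$ be the number of contractions which the algorithm makes with core $n$. These counts are random, since the algorithm is adaptive.

**Lemma 6 (Window inequality).** Almost surely on the event of success, $q_n\ge J$ for every $n$, and for all $1\le a<b\le N$,
$$JR\,(b-a+1)\ \le\ R_{a-1}q_a+R_bq_b+Q(Q+1),\qquad Q=\sum_{n=a}^bq_n.\tag{5}$$

*Proof.* There are finitely many windows, so it suffices to fix $a\le b$. By truncating the algorithm and taking a countable union, we may assume that its number of contractions is bounded.

Let $\boldsymbol\theta$ consist of rows $2,\dots,I$ of $\mathbf A^{(a)},\dots,\mathbf A^{(b)}$. Its dimension is $d=JR(b-a+1)$. We construct a simulator which runs the algorithm while accessing $\boldsymbol\theta$ only through polynomial measurements. Its seed contains

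- all entries of the factor matrices other than $\boldsymbol\theta$;
- all $\mathbf O_n$ with $n<a$ or $n\ge b$;
- the seed of the algorithm, and the randomness needed for Lemma 5.

Contractions with cores outside $[a,b]$ can be answered from the seed.

The inner matrices $\mathbf O_a,\dots,\mathbf O_{b-1}$ are sampled by Lemma 5. At each inner bond, the simulator stores the vectors $\mathbf f_j$ numerically. It stores the vectors $\mathbf e_j$ as *polynomial maps of* $\boldsymbol\theta$, whose coefficients depend on the seed and the measurements made so far.

By (4), a contraction with a core $n\in[a,b]$ consists of three steps. It applies the transpose of one gauge matrix to a known vector, multiplies by $\mathbf D_n[\mathbf x]$ or its transpose, and applies the other gauge matrix. The middle step is affine in $\boldsymbol\theta$, so it maps polynomial vectors to polynomial vectors without any measurement. We describe the other two steps.

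*Computing $\mathbf O^T\mathbf y$ at an inner bond which holds $k$ pairs.* The vector $\mathbf y$ is known, and so are its coefficients along the $\mathbf f_j$ and its residual. If the residual is nonzero, a new vector $\mathbf e_{k+1}$ is required. Draw a standard Gaussian vector $\mathbf g$ from the seed, measure the $k$ polynomials $\gamma_j=\langle\mathbf g,\mathbf e_j(\boldsymbol\theta)\rangle$, and put
$$\mathbf e_{k+1}(\boldsymbol\theta)=\frac{\mathbf g-\sum_j\gamma_j\mathbf e_j(\boldsymbol\theta)}{\big(\|\mathbf g\|^2-\sum_j\gamma_j^2\big)^{1/2}}.$$
The $\gamma_j$ are now known numbers, so this is a polynomial map. The denominator is almost surely positive, because a nonzero residual implies $k<R$. At the true $\boldsymbol\theta$, the new vector has the law required by Lemma 5. The answer $\mathbf O^T\mathbf y$ is thus available as a polynomial vector.

*Computing $\mathbf O\mathbf s$ at an inner bond which holds $k$ pairs.* Here $\mathbf s$ is a polynomial vector. Measure the $k$ polynomials $c_j=\langle\mathbf s,\mathbf e_j\rangle$ and the polynomial $\|\mathbf s\|^2$. These values determine $\nu$. If $\nu>0$, then $\mathbf e_{k+1}=(\mathbf s-\sum_jc_j\mathbf e_j)/\nu$ is a polynomial map, and $\mathbf f_{k+1}$ is drawn from the seed. The answer $\mathbf O\mathbf s$ is thus available numerically.

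*The outer bonds $a-1$ and $b$.* Their gauge matrices are known, so an incoming vector needs no measurement. For an outgoing vector, measure all of its $R_{a-1}$ or $R_b$ coordinates.

We now count the measurements. Inner bond $n$ receives $t_n=q_n+q_{n+1}$ requests, and the $j$th request needs at most $j$ measurements. Since $t_n\le Q$ and $\sum_nt_n\le2Q$, the inner bonds need at most
$$\sum_{n=a}^{b-1}\frac{t_n(t_n+1)}2\le Q(Q+1)$$
measurements. For $a<b$, the total is therefore at most the right-hand side of (5). For $a=b$, there are no inner bonds, and the total is at most $Rq_a$.

By Lemma 5, the factors and the transcript have the same joint law in the simulation as in a real run. A successful output, together with the first rows contained in the seed, gives a list of at most $R!$ candidates which includes $\boldsymbol\theta$.

Let the simulator give up when it would need a $d$th measurement. On the event that the algorithm succeeds and the relevant bound above is less than $d$, the simulator does not give up, and its list contains $\boldsymbol\theta$. By Lemma 4, this event has probability zero. This gives (5) for $a<b$, and $Rq_a\ge JR$ for $a=b$. ∎

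### C. Proof of Theorem 2

Consider a successful run in which all the inequalities of Lemma 6 hold. Summing $q_n\ge J$ gives $q\ge NJ$.

For $a=1$ and $b=N$, the outer bonds have dimension one. Then (5) gives
$$NJR\le q+q(q+1)\le3q^2,$$
so that $q\ge\frac12\sqrt{NJR}$.

It remains to prove the cube-root bound. If $R\le J$, it follows from $q\ge NJ$. Suppose that $R>J$, and put $L=\lceil(R/J)^{1/3}\rceil\le2(R/J)^{1/3}$.

If $N<3L$, then $N\le6(R/J)^{1/3}$, and
$$N(J^2R)^{1/3}\le\sqrt6\,\sqrt{NJR}\le2\sqrt6\,q.$$

If $N\ge3L$, the train contains at least $N/(6L)$ disjoint blocks of $3L$ consecutive cores. Let $S$ be the number of contractions made in one block. Choose a core $a$ with the fewest contractions in the first third of the block, and a core $b$ with the fewest in the last third. Then $q_a+q_b\le S/L$ and $b-a+1\ge L$, so (5) yields
$$JRL\le\frac{RS}L+2S^2.$$
Hence $S\ge\frac12JL^2$ or $S\ge\frac12\sqrt{JRL}$. Since $JL^3\ge R$, the first alternative implies the second. Summing over the blocks gives
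$$q\ge\frac N{12}\sqrt{\frac{JR}L}\ge\frac{N(J^2R)^{1/3}}{12\sqrt2}\ge\frac{N(J^2R)^{1/3}}{17}.$$

The three bounds together give $B\le q+2q+17q=20q$. ∎

**Corollary 1 (Cube-root law).** Let $N\ge2h+6$. The optimal number of contractions for exact conversion, for generic factors and in the worst case over TT representations, is $\Theta(B)$.

If also $R\ge I$ and $N\ge(R/I)^{1/3}$, this number is $\Theta(NI^{2/3}R^{1/3})$. If moreover $N\ge(R/I)^{2/3}$, it is attained by the version of Algorithm 1 with calibration (b).

*Proof.* Combine Theorems 1 and 2, and use $I/2\le J<I$. The three additional conditions say, respectively, that $NI$, $\sqrt{NIR}$ and $R$ are at most $NI^{2/3}R^{1/3}$. ∎

## V. Extensions to the Arithmetic Cost and the Iterative Fit

### A. Arithmetic cost of the conversion

When the linear systems are also charged for, a longer phase can be preferable.

**Proposition 1.** Let $N\ge2h+6$, let the factor matrices be generic, and let the TT-ranks be at most $R$. Apart from one $R\times R$ eigenvalue decomposition, exact conversion takes

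(a) $O(R^3+NIR^2+NI^{1/2}R^{5/2})$ operations with classical linear algebra;

(b) $O(R^3+NR^{2.051})$ operations for fixed $I$, with fast matrix multiplication.

*Proof.* Use Algorithm 1 with calibration (b).

(a) A contraction with a single slice costs $O(R^2)$. In each phase, the inner products cost $O(JLR^2)$, and forming and solving (3) costs $O(R^3+JLR^2)$. The phases therefore cost
$$O\Big(N\big(JLR^2+R^2\sqrt{JR/L}+R^3/L\big)\Big).$$
Take $L=\min\{N,\lceil\sqrt{R/J}\rceil\}$.

(b) By [13], two $R\times R$ matrices can be multiplied in $O(R^{2.3716})$ operations, and an $R\times R$ matrix can be multiplied by an $R\times\lceil R^{0.3213}\rceil$ matrix in $R^{2+o(1)}$ operations. Take $L=\min\{N,\lceil R^{0.3213}\rceil\}$.

In each phase, move all the vectors $\mathbf w_{n,i}$ through a core together. This costs $R^{2+o(1)}$ per core. The branchings and inner products amount to $O(\log R)$ products of matrices with $O(R)$ rows and columns. System (3) is solved through its normal equations at the cost of matrix multiplication. There are at most $N/L+2$ phases, and $2.3716-0.3213<2.051$. ∎

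**Remark 2.** Part (b) performs many contractions together at less than their separate cost. Theorem 2 is therefore a bound on access to the cores, and does not imply that $R^{7/3}$ arithmetic operations per core are necessary.

### B. The gradient for noisy cores

For noisy data, [1, Section IV] fits known trial factors $\mathbf A^{(n)}$ to the train. The part of the gradient which depends on the cores is
$$\mathbf H_n(i,r)=\boldsymbol\Psi_{<n}(:,r)^T\,\mathbf G_n(i)\,\boldsymbol\Psi_{>n}(:,r).$$
Here $\boldsymbol\Psi_{<n}(:,r)^T$ is the product of the matrices $\mathbf G_k[\mathbf A^{(k)}(:,r)]$ over $k<n$, and $\boldsymbol\Psi_{>n}(:,r)$ is their product over $k>n$. The progressive scheme of [1, Lemma 4] evaluates all $\mathbf H_n$ with $O(NIR)$ contractions. The usual Gaussian conditioning argument (see, e.g., [14]) shows that the dependence on $R$ cannot be reduced.

**Proposition 2.** Let the trial factors be generic. Take any fixed cores of TT-rank $(R,\dots,R)$, and add independent Gaussian noise of positive variance to their entries. For $h<n\le N-h$, an algorithm which returns $\mathbf H_n$ exactly makes, almost surely on success, at least $R$ contractions with core $n$.

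*Proof.* For the diagonal cores built from the trial factors, $\boldsymbol\Psi_{<n}$ and $\boldsymbol\Psi_{>n}$ are Gram matrices of Khatri–Rao products of at least $h$ factors. They are nonsingular by Lemma 1. Their determinants are thus nonzero polynomials in the cores, and both matrices are almost surely nonsingular.

Reveal everything except $\mathbf X=\mathbf G_n(1)$, and stop the algorithm before its $R$th contraction with core $n$. It has learned at most the action of $\mathbf X$ on a subspace $V$ and of $\mathbf X^T$ on a subspace $U$, with $\dim U+\dim V<R$. Given this information, $\mathbf X$ is a nondegenerate Gaussian on an affine space whose directions include every $\mathbf a\mathbf b^T$ with $\mathbf a\perp U$ and $\mathbf b\perp V$.

The dimensions of $\boldsymbol\Psi_{<n}^TU^\perp$ and $\boldsymbol\Psi_{>n}^TV^\perp$ add up to more than $R$. A subspace of dimension $k$ is supported on at least $k$ coordinates, so the two supports share an index $r$. Some direction $\mathbf a\mathbf b^T$ then changes $\mathbf H_n(1,r)$. This entry has a continuous conditional law, and it is guessed with probability zero. ∎

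For fixed $I$ and $N\ge\max\{4h,2h+6,R^{1/3}\}$, one noisy gradient thus takes $\Theta(NR)$ contractions, whereas a complete noiseless conversion takes $\Theta(NR^{1/3})$.

## VI. Examples

The following counts are exact calculations rather than simulations.

**Example 1. A binary train of high rank.** Let $I=2$ and $R=4096$, so that $h=12$, $L=16$ and $c=4$. A full phase uses $136$ contractions for the vectors $\mathbf w_{n,2}$, $480$ to branch them, and $510$ to branch $\mathbf u_{m-h}$. With the reference vectors, this is fewer than $73$ contractions per core, against $IR=8192$ for reading a core in full. Calibration (b) is performed once and uses $24572$ contractions, about as many as reading three cores.

**Example 2. The price of the gauge.** Suppose that the cores are known to be diagonal. Applying slice $i$ of an inner core to the vector of ones returns row $i$ of the factor matrix, so $NI$ contractions suffice for the whole train. The random train represents the same tensor and differs only by orthogonal gauge matrices. The additional factor $(R/I)^{1/3}$ in Corollary 1 is due entirely to not knowing these matrices.

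## VII. Conclusions and Extensions

For generic factors and $N\ge2\lceil\log_2R\rceil+6$, we have determined, up to absolute constants, the number of contractions needed for exact TT-to-CPD conversion. For long trains with $R\ge I$, the count in [1] can be reduced by a factor of order $I^{1/3}R^{2/3}$, and by no more.

Three questions remain open. First, Algorithm 1 reuses computed factors from phase to phase, and we make no claim about its numerical stability. Second, Theorem 2 concerns exact recovery, and a lower bound for recovery to a fixed accuracy would need a quantitative form of Lemma 4. Third, the lower bound is proved for a random gauge. It does not cover inputs promised to be in a canonical form, such as left-orthogonal cores, whose gauge itself depends on the factors.

## Appendix: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* By Fubini's theorem, we may fix the seed. We prove the following statement by induction on $K$. For a deterministic procedure with at most $K$ measurements, and a connected real-analytic submanifold $M\subset\mathbb R^d$ with $\dim M>K$, the Borel set of successful $\boldsymbol\theta\in M$ has zero volume in $M$.

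For $K=0$, the list is a fixed finite set and $\dim M\ge1$, so the statement holds.

Let $K\ge1$, and let $p$ be the first polynomial. If $p$ is constant on $M$, then on $M$ the procedure agrees with one which makes at most $K-1$ measurements, and the induction hypothesis applies.

Otherwise, by analyticity, the differential of $p|_M$ vanishes only on a set of zero volume. The rest of $M$ is covered by countably many analytic coordinate boxes in which $p$ is the first coordinate. In such a box, each slice $\{p=y\}$ is a connected analytic submanifold of dimension $\dim M-1>K-1$. On this slice, the procedure continues in a fixed way with at most $K-1$ measurements. By induction, the successful points have zero volume in every slice, and by Fubini's theorem they have zero volume in the box.

Taking $M=\mathbb R^d$ and $K=d-1$ proves the lemma. ∎

*Proof of Lemma 5.* We show by induction that, given the history, the matrices are independent and each is uniform on its set
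$$\{\mathbf O:\ \mathbf O\mathbf e_j=\mathbf f_j,\ j\le k\}.$$
Equivalently, each restricts to a Haar isometry between the orthogonal complements of its two lists.

The next request is determined by the history and independent randomness, and it involves only one matrix. If its residual is zero, the answer is already determined. Otherwise, for a request $\mathbf O\mathbf s$, invariance of Haar measure shows that $\mathbf O\mathbf e_{k+1}$ is uniform on the unit sphere orthogonal to $\mathbf f_1,\dots,\mathbf f_k$. Given its value, $\mathbf O$ is uniform on the set with this one additional constraint. The other matrices are unaffected. A request $\mathbf O^T\mathbf y$ is treated in the same way. ∎
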